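\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,theorem}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\pf}{\noindent PROOF. Given in Appendix \ref{sec:proof}. \hfill $\Box$ \vspace{1em}}

\title{When do ARMA approximations of the Wiener-Hopf solution converge?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wiener-Hopf equations are commonly solved after the spectral density has been replaced by its best fitting ARMA$(p,q)$ approximation. Error bounds for this procedure are available for autoregressions, and these can diverge even when the density is positive and continuous. We show that moving average terms remove the instability, and determine how many are needed. The approximate solutions converge for all densities bounded above and away from zero, and all square summable right hand sides, if and only if $p/(q+1)$ stays bounded. When $q\geq p-1$, the fitted density never falls below half the infimum of the true density. When $p=q$, it converges uniformly for every positive continuous density.

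We also prove a Baxter-type inequality for arbitrary ARMA orders. For a density of smoothness $K>0$, the uniform error is $O((p+q)^{-K})$ times a logarithm of the ratio of the two orders. For comparable orders, no rational approximation has a better worst case rate. The fitted roots are not assumed to be separated from each other or from the unit circle.
\end{abstract}

\section{Introduction}\label{sec:intro}

\citet{wie49} reduced the causal filtering of a stationary time series to the system
\begin{equation}\label{eq:WH}
g_\ell=\sum_{j=0}^{\infty}h_j\,c(\ell-j),\qquad \ell\geq0,
\end{equation}
where $c(\cdot)$ is the autocovariance function of the observed series and $\{g_\ell\}$ is given. Suppose that the spectral density $f(\omega)=\sum_jc(j)e^{ij\omega}$ is bounded above and away from zero. Then $f=\sigma^2|\phi|^{-2}$, where $\sigma^2$ is the innovation variance and $\phi$ is the AR$(\infty)$ transfer function. In terms of $G_+(\omega)=\sum_{\ell\geq0}g_\ell e^{i\ell\omega}$ and $H(\omega)=\sum_{j\geq0}h_je^{ij\omega}$, the solution is
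\begin{equation*}
H=\sigma^{-2}\phi\,[\,\overline{\phi}\,G_+]_+ ,
\end{equation*}
where $[\,\cdot\,]_+$ keeps the Fourier terms of non-negative index.

The factor $\phi$ is seldom explicit, so one works with an ARMA model instead. Let $\cS_p$ be the set of real polynomials $a$ of degree at most $p$ with $a(0)=1$ and no zeros in $|z|\leq1$. A \emph{best fit} of order $(p,q)$ is a pair $(a,b)$ that attains
\begin{equation}\label{eq:fit}
\sigma_{p,q}^2=\inf_{a\in\cS_p,\;b\in\cS_q}\ \frac1{2\pi}\int_0^{2\pi}
\left|\frac{a(e^{i\omega})}{b(e^{i\omega})}\right|^2f(\omega)\,d\omega .
\end{equation}
This is the population version of Gaussian or Whittle estimation (see \citet{dah89}). The fitted density, and the solution of (\ref{eq:WH}) computed from it, are
\begin{equation}\label{eq:fpq}
f_{p,q}=\sigma_{p,q}^2\left|\frac ba\right|^2,\qquad
H_{p,q}=\sigma_{p,q}^{-2}\,\frac ab\,\Big[\,\overline{(a/b)}\,G_+\Big]_+ .
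\end{equation}
The question is whether $H_{p,q}$ approaches $H$, and how fast.

\citet{sub23} raised the problem of bounding the error of a rational approximation, and treated the case $q=0$. If $\sum_j|j|^K|c(j)|<\infty$ with $K>1$, they show that $|H-H_{p,0}|\leq C(p^{-K+1}\sup_\ell|g_\ell|+p^{-K}|G_+|)$. Their tool is the inequality of \citet{bax62}. That inequality has been extended to long memory, multivariate series and general causal filters (\citet{ino06}, \citet{ino18}, \citet{ino23}, \citet{yan23}). These extensions all concern linear projections on a finite stretch of the past.

For autoregressions some smoothness is unavoidable. The function $1/f_{p,0}$ is the squared modulus of the $p$th orthonormal polynomial of $f$, and its boundedness is the conjecture of Steklov, which \citet{rak79} disproved. It fails even for positive continuous densities (\citet{amb91}), and the worst case growth over densities with $1\leq f\leq1+\epsilon$ is at least a power of $p$ (\citet{den18}).

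Much less is known when $q>0$. Problem (\ref{eq:fit}) is then non-convex, and the roots of its minimizers may nearly cancel or approach the unit circle. Its stationary points were studied for correctly specified models by \citet{ast74}. For the related problem of least squares rational approximation, precise error asymptotics are known for special targets such as Markov functions (\citet{bar01}); weighted versions are considered in \citet{leb02}. Orthogonal rational functions give asymptotics when the denominators are prescribed (\citet{bul99}, \citet{bar11}). To our knowledge, there is no uniform stability or error bound for the fit (\ref{eq:fit}) with free denominator, growing orders and general $f$.

In this paper we obtain such bounds, and find that ARMA fits behave much better than autoregressions. In Section \ref{sec:normal} we show that $f_{p,q}\geq\frac12\inf f$ whenever $q\geq p-1$, so the analogue of Steklov's conjecture is true for these models. In Section \ref{sec:conv} we prove that $H_{p,q}\to H$ for all $f$ and $G_+$ exactly when $p/(q+1)$ is bounded. In Section \ref{sec:approx} we give a uniform error bound for all orders, which is optimal when $p$ and $q$ are comparable.

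Two ideas are used. The first is that the moving average parameters supply a second set of normal equations. Because of these, $1/f_{q,q}$ behaves like a de la Vall\'ee Poussin mean, whereas $1/f_{p,0}$ behaves like a Fourier partial sum. The second is an exchange argument. One pole and one zero can always be removed from a fit at small cost, while a large error at any frequency would make an additional pole and zero very profitable. All proofs are collected in the Appendix.

\section{Stability of ARMA approximations}\label{sec:stab}

\subsection{Notation and Assumptions}\label{sec:notation}

We regard functions of $\omega$ as functions of $z=e^{i\omega}$ and write $\int x$ for $(2\pi)^{-1}\int_0^{2\pi}x\,d\omega$. The norms $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ refer to this measure, and $\langle x,y\rangle=\int x\bar y$. The \emph{indices} of a function are those of its non-zero Fourier coefficients. The Hardy spaces of the disc are $\bH^2$ and $\bH^\infty$, and $\cP_j$ is the space of complex polynomials of degree at most $j$, with $\cP_{-1}=\{0\}$. The Poisson kernel is $P_\lambda(z)=(1-|\lambda|^2)/|z-\lambda|^2$. We write $T(f)=(c(t-\tau);t,\tau\geq0)$ for the Toeplitz operator in (\ref{eq:WH}).

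\begin{assumption}\label{assum}
The spectral density $f$ is even. Further,
\begin{itemize}
\item[(i)] $0<m\leq f\leq M<\infty$.
\item[(ii)] For some $K>0$, the uniform distance from $f$ to the trigonometric polynomials of degree less than $j$ is $O(j^{-K})$.
\end{itemize}
\end{assumption}

Part (ii) is needed only in Section \ref{sec:approx}. It says that $f$ lies in the H\"older--Zygmund class of order $K$, and it is implied by $\sum_j|j|^K|c(j)|<\infty$.

Write $\gamma\in\cS_\nu$ as $\prod_{j=1}^\nu(1-\bar\lambda_jz)$. We call the points $\lambda_j$ its \emph{inverse roots}. They lie in the open unit disc, and some are zero if $\deg\gamma<\nu$. For $|z|=1$ define
\begin{equation}\label{eq:beta}
B_\gamma=z^\nu\frac{\bar\gamma}{\gamma}=\prod_{j=1}^\nu\frac{z-\lambda_j}{1-\bar\lambda_jz},
\qquad
\beta_\gamma=|B_\gamma'|=\sum_{j=1}^\nu P_{\lambda_j}=\nu-2\re\frac{z\gamma'}{\gamma}.
\end{equation}
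For a best fit $(a,b)$, we always form $B_a$ with $\nu=p$ and $B_b$ with $\nu=q$.

For a finite Blaschke product $\Theta$, let $\cK(\Theta)=\bH^2\ominus\Theta\bH^2$. We use the following elementary facts (see \citet{gar16}):
\begin{equation*}
\cK(z^dB_\gamma)=\cP_{d+\nu-1}/\gamma,\qquad
\cK(\Theta\Psi)=\cK(\Theta)\oplus\Theta\cK(\Psi).
\end{equation*}
If $x\in\cK(\Theta)$, then $\Theta\bar x\in z\cK(\Theta)$ and $[\bar zx]_+\in\cK(\Theta)$. The reproducing kernel of $\cK(\Theta)$ is $k^\Theta_\lambda=(1-\overline{\Theta(\lambda)}\Theta)/(1-\bar\lambda z)$, $|\lambda|\leq1$. In particular,
\begin{equation}\label{eq:eval}
\max\big\{|x(\zeta)|^2:\ x\in\cK(\Theta),\ \|x\|_2\leq1\big\}=\|k_\zeta^\Theta\|_2^2=|\Theta'(\zeta)|,
\qquad|\zeta|=1.
\end{equation}

\subsection{The normal equations of an ARMA fit}\label{sec:normal}

Best fits need not be unique, and our results apply to every one of them. Given a best fit, put
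\begin{equation*}
w=\frac{a}{\sigma_{p,q}\,b},\qquad w_\infty=\frac\phi\sigma,\qquad
r=f|w|^2=\frac f{f_{p,q}},\qquad I=zB_aB_b .
\end{equation*}
Thus $w$ is the fitted whitening filter and $r$ is the spectral density of the standardized residuals. The next lemma says that the residuals cannot be distinguished from white noise by filters in $\cK(I)=\cP_{p+q}/(ab)$. It is a form of the classical first order conditions (\citet{mei67}, \citet{ast74}).

\begin{lemma}\label{lem:normal}
Let Assumption \ref{assum}(i) hold. Then best fits exist for every $(p,q)$, and $\|w-w_\infty\|_2\to0$ as $p+q\to\infty$, uniformly over them. For each best fit,
\begin{equation}\label{eq:normal}
\int rx=x(0)\quad\text{and}\quad\int r|x|^2=\|x\|_2^2\qquad\text{for all }x\in\cK(I).
\end{equation}
Moreover, $r=1+2\re(Iu)$ for some $u\in\bH^2$ with real Fourier coefficients.
\end{lemma}
\pf

The role of the moving average part is clearest when $p=q\geq1$. For $j=1,2$ and $|\zeta|=1$, let
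\begin{equation*}
\Lambda_j(\zeta)=\max\Big\{|x(\zeta)|^2:\ x\in\cK(zB_b^j),\ \int f|x|^2\leq1\Big\}.
\end{equation*}
We have $\cK(zB_b)=w\cK(zB_a)$ and $\cK(zB_b^2)=w\cK(I)$. Hence (\ref{eq:eval}) and (\ref{eq:normal}) give
\begin{equation}\label{eq:VP}
\Lambda_1=\frac{1+\beta_a}{f_{q,q}},\qquad
\Lambda_2=\frac{1+\beta_a+\beta_b}{f_{q,q}},\qquad\text{and so}\qquad
\frac1{f_{q,q}}=\frac{\Lambda_2-\Lambda_1}{\beta_b}.
\end{equation}
Each $\Lambda_j/(1+j\beta_b)$ is a local average of $1/f$ of Fej\'er type, and lies between $1/M$ and $1/m$. Thus (\ref{eq:VP}) is a nonlinear counterpart of the de la Vall\'ee Poussin mean, whose linear version with prescribed poles is studied in \citet{rus79}. This suggests the following bounds, in which the positions of the roots play no part.

\begin{theorem}[Stability theorem]\label{thm:stab}
Let Assumption \ref{assum}(i) hold.
\begin{itemize}
\item[(i)] If $q\geq p-1$, then $f_{p,q}\geq m/2$ at every frequency.
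\item[(ii)] There is an absolute constant $C$ such that, for all $p\geq q$,
\begin{equation*}
\|1/f_{p,q}\|_\infty\leq\frac{CM}{m^2}\cdot\frac{p+1}{q+1}.
\end{equation*}
\item[(iii)] For all $q$, we have $m/2\leq f_{q,q}\leq6M^2/m$.
\end{itemize}
\end{theorem}
\pf

\begin{remark}[Local optima]
Parts (i) and (iii) use only (\ref{eq:normal}). They therefore hold at every stationary point of (\ref{eq:fit}) at which $a/b$ does not reduce to order $(p-1,q-1)$, with $\sigma^2_{p,q}$ replaced by the value of the criterion. For $q>p$, identity (\ref{eq:UMA}) in the Appendix then shows that every such point satisfies
\begin{equation*}
\|f/f_{p,q}-1\|_2\leq\frac2m\Big(\sum_{|j|>q-p}c(j)^2\Big)^{1/2}.
\end{equation*}
In particular, the criterion for a long moving average has no poor stationary points. Part (ii), in contrast, uses global optimality.
\end{remark}

\subsection{Convergence of the Wiener-Hopf solutions}\label{sec:conv}

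We can now characterize the orders for which the approximation always works. Under Assumption \ref{assum}(i), $\|H_{p,q}-H\|_2\to0$ is equivalent to mean square convergence of the output of the filter.

\begin{theorem}\label{thm:iff}
Let $(p_j,q_j)$ be a sequence of orders with $p_j+q_j\to\infty$.
\begin{itemize}
\item[(i)] If $\sup_jp_j/(q_j+1)<\infty$, then $\|H_{p_j,q_j}-H\|_2\to0$ for every $f$ satisfying Assumption \ref{assum}(i) and every square summable $\{g_\ell\}$.
\item[(ii)] If $\sup_jp_j/(q_j+1)=\infty$, then there is a positive, even, continuous $f$ with the following property. For any choice of best fits, there is a square summable $\{g_\ell\}$ with $\sup_j\|H_{p_j,q_j}\|_2=\infty$. Such $f$ form a residual set in the uniform norm.
\end{itemize}
\end{theorem}
\pf

For equal orders and a continuous density, the convergence is uniform in the right hand side.

\begin{theorem}\label{thm:unif}
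Let $f$ be continuous and satisfy Assumption \ref{assum}(i). Then $\|f_{q,q}-f\|_\infty\to0$ as $q\to\infty$. Consequently $T(f_{q,q})^{-1}\to T(f)^{-1}$ in operator norm.
\end{theorem}
\pf

\section{A Baxter-type inequality for ARMA approximations}\label{sec:approx}

Baxter's inequality compares two solutions of linear equations, and has no direct analogue for (\ref{eq:fit}). We replace it with two estimates for
\begin{equation*}
\Delta_{p,q}=1-\sigma^2_{p+2,q+2}/\sigma^2_{p,q},
\end{equation*}
the relative gain from an additional conjugate pair of poles and of zeros. Adding poles bounds $\Delta_{p,q}$ from below by the local size of the error. Removing poles bounds it from above by roughly the squared uniform error divided by $\min(p,q)$. Comparing the two leads to the rate
\begin{equation*}
\delta_{p,q}=(p+q+1)^{-K}\log\Big(2+\frac{|p-q|}{1+\min(p,q)}\Big).
\end{equation*}

\begin{theorem}[Approximation theorem]\label{thm:approx}
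Let Assumption \ref{assum}(i) and (ii) hold. There are constants $C$ and $n_0$, depending only on $f$ and $K$, such that every best fit with $p+q\geq n_0$ satisfies
\begin{equation}\label{eq:baxter}
\|f_{p,q}-f\|_\infty+\|a/b-\phi\|_\infty\leq C\delta_{p,q}.
\end{equation}
Furthermore,
\begin{equation}\label{eq:Hbound}
\|H_{p,q}-H\|_2\leq C\delta_{p,q}\|G_+\|_2,\qquad
\|H_{p,q}-H\|_\infty\leq C\delta_{p,q}\sum_{\ell=0}^\infty|g_\ell|\log(\ell+2).
\end{equation}
\end{theorem}
\pf

\begin{remark}[Optimality]
When $p$ and $q$ are comparable, the rate for the density cannot be improved by any choice of ARMA parameters. This follows from the classical alternation argument. Take $f=C_0+\sum_{j\geq0}3^{-jK}\cos(3^j\omega)$ with $C_0$ large, and let $J$ be the least integer with $3^{J-1}\geq p+q\geq1$. The tail $\sum_{j\geq J}$ attains its maximum modulus, with alternating signs, at $2\cdot3^J$ points. Suppose an ARMA$(p,q)$ density were within $3^{-JK}$ of $f$. Its difference from $C_0+\sum_{j<J}$ would then change sign $2\cdot3^J$ times, although the numerator of this difference has degree less than $3^J$. So the uniform error is at least $(9(p+q))^{-K}$.
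\end{remark}

\begin{remark}[Scope of the results]
For $q=0$, the pointwise bound in (\ref{eq:Hbound}) is of order $p^{-K}\log p$. It asks less of $f$ than the bound of \citet{sub23}, but more of $\{g_\ell\}$. We have not shown that the logarithm in $\delta_{p,q}$ is necessary for all unbalanced orders. Our results concern the approximation error for univariate series, and do not cover the error from estimating $(a,b)$ from data.
\end{remark}

\appendix

\section{Proofs}\label{sec:proof}

We first record a Bernstein inequality for rational functions (compare \citet{bor96}). Let $x\in\cK(z\Theta)$, $|\zeta|=1$ and $0\leq\rho\leq1$. Then
\begin{equation}\label{eq:bern}
|x'(\zeta)|\leq|\Theta'(\zeta)|\,\|x\|_\infty,\qquad
|x'(\rho\zeta)|\leq4|\Theta'(\zeta)|\,\|x\|_\infty .
\end{equation}
Indeed, for $|\lambda|<1$ we have $z(k_\lambda^\Theta)^2-z(1-\bar\lambda z)^{-2}\in z\Theta\bH^2$. Hence $x'(\lambda)=\langle x,z(k^\Theta_\lambda)^2\rangle$ and $|x'(\lambda)|\leq\|x\|_\infty\|k^\Theta_\lambda\|_2^2$. If $\lambda_j$ are the zeros of $\Theta$, then
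\begin{equation*}
\|k_\lambda^\Theta\|_2^2=\frac{1-|\Theta(\lambda)|^2}{1-|\lambda|^2}\leq\sum_j\frac{1-|\lambda_j|^2}{|1-\bar\lambda_j\lambda|^2}.
\end{equation*}
Both inequalities follow, the second because $|1-\bar\lambda_j\zeta|\leq2|1-\bar\lambda_j\rho\zeta|$.

\vspace{1em}
\noindent{\bf PROOF of Lemma \ref{lem:normal}}\hspace{0.3em}
Fix $b\in\cS_q$. The unique minimizer of $\int f|a/b|^2$ over $a\in\cP_p$ with $a(0)=1$ is the Yule--Walker polynomial of the density $f/|b|^2$, which belongs to $\cS_p$. Hence \emph{the numerator of a competitor in (\ref{eq:fit}) need not be real or free of zeros}. We use this several times below.

The coefficients of polynomials in $\cS_p$ and $\cS_q$ are bounded. So a minimizing sequence has a subsequence converging to a pair $(a,b)$, and $b$ has no zeros in the open disc. By Fatou's lemma, $m\int|a/b|^2\leq\int f|a/b|^2\leq\sigma_{p,q}^2$. After common factors are cancelled, $b$ therefore has no zeros on the circle. Thus $b\in\cS_q$, and $a\in\cS_p$ by the previous paragraph. This proves existence.

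Since $f\bar\phi=\sigma^2/\phi$, every $x\in\bH^2$ with $x(0)=1$ satisfies
\begin{equation*}
\int f|x-\phi|^2=\int f|x|^2-\sigma^2 .
\end{equation*}
Truncating $\phi$ shows that $\sigma_{p,0}\to\sigma$. Taking for $b$ a long Taylor polynomial of $1/\phi(\rho z)$, with $\rho<1$ close to one, shows that $\sigma_{0,q}\to\sigma$. Hence $\sigma_{p,q}\to\sigma$ as $p+q\to\infty$. The same identity with $x=a/b$ gives $\|w-w_\infty\|_2\to0$.

Differentiating the criterion, and using that $r$ is even, gives
\begin{equation*}
\int r\,z^j/a=0\quad(1\leq j\leq p),\qquad\int r\,z^j/b=0\quad(1\leq j\leq q).
\end{equation*}
Also $\int r=1$. Suppose first that $a/b=a_1/b_1$ with $a_1\in\cS_{p-1}$ and $b_1\in\cS_{q-1}$. Then $((1-tz)a_1,(1-tz)b_1)$ is a best fit for every $t\in(-1,1)$. So $\int rz/(1-tz)=0$ for all such $t$, which forces $r=1$, and the remaining assertions are trivial.

Otherwise the map $(x,y)\mapsto bx+ay$ from $\cP_{p-1}\times\cP_{q-1}$ to $\cP_{p+q-1}$ is injective, hence onto. Thus $\int rx=0$ for $x\in z\cP_{p+q-1}/(ab)$, which gives the first identity in (\ref{eq:normal}). It says that $[r-1]_+$ is orthogonal to $\cK(I)$, so $[r-1]_+=Iu$ and $r=1+2\re(Iu)$. Finally, if $x\in\cK(I)$ then $I\bar x\in z\bH^\infty$, so $\int Iu|x|^2=0$. This gives the second identity.
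\hfill$\Box$

\vspace{1em}
The next lemma is the main step in the exchange argument. We perturb the denominator locally so that one pole comes close to the unit circle, and then project that pole out.

\begin{lemma}[Removing a pole]\label{lem:remove}
There are absolute constants $\nu_0$ and $C$ with the following property. Let $\nu\geq\nu_0$, $d\geq1$ and $\gamma\in\cS_\nu$, and put $N=\lfloor\nu/16\rfloor$, $B=B_\gamma$ and $\Theta=z^dB$. Let $v\in\cK(\Theta)$ have real coefficients. Suppose that $v_0$ is a bounded function whose indices are less than $d+N$, and that
\begin{equation}\label{eq:embed}
\|(v-v_0)x\|_2\leq\epsilon\|x\|_2\qquad\text{for all }x\in\cK(B).
\end{equation}
Then there are rational functions $\kappa,\eta\in z\bH^\infty$ with real coefficients such that
\begin{itemize}
\item[(a)] $v+\eta\in\cP_{d+\nu-2}/\gamma_1$ for some $\gamma_1\in\cS_{\nu-1}$;
\item[(b)] $\kappa\in z\cK(B)$ and $(1-\kappa)\eta\in\cK(\Theta B)$;
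\item[(c)] $\|\kappa\|_2\leq\nu^{-1/2}$, $\ \|\eta\|_2\leq C\epsilon\nu^{-1/2}$ and $\|\eta\|_\infty\leq C\epsilon$.
\end{itemize}
\end{lemma}

\noindent PROOF. \emph{Step 1: a new denominator.}
Let $\beta=\max\beta_\gamma$, attained at $\zeta$. Then $\beta\geq\int\beta_\gamma=\nu$, and by (\ref{eq:eval}),
\begin{equation}\label{eq:nik}
\|x\|_\infty\leq\beta^{1/2}\|x\|_2\qquad\text{for }x\in\cK(B).
\end{equation}
The function $k_\zeta^B/\beta$ has $L_2$ norm $\beta^{-1/2}$ and equals one at $\zeta$. Write it as $x_1+ix_2$, where $x_1,x_2\in\cK(B)$ have real coefficients. One of these, say $\chi$, satisfies $\|\chi\|_\infty\geq1/2$ and $\|\chi\|_2\leq\beta^{-1/2}$. Define
\begin{equation*}
\kappa=\tfrac12z\,[\bar z^N\chi]_+\in z\cK(B),\qquad\tilde\gamma=\gamma(1-\kappa).
\end{equation*}
The sum of the first $N$ Taylor terms of $\chi$ is bounded by $(N/\beta)^{1/2}\leq1/4$. With (\ref{eq:nik}), this gives
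\begin{equation*}
\tfrac18\leq\|\kappa\|_\infty\leq\tfrac12,\qquad\|\kappa\|_2\leq\tfrac12\beta^{-1/2}.
\end{equation*}
Thus $\tilde\gamma\in\cS_\nu$. By (\ref{eq:beta}) and (\ref{eq:bern}), $\beta_{\tilde\gamma}\leq\beta+4\|\kappa'\|_\infty\leq3\beta$.

Among the inverse roots of $\gamma$ and $\tilde\gamma$, let $\lambda$ be one of largest modulus. Put $L=\log(1-\kappa)=\log\tilde\gamma-\log\gamma$. Since $|\kappa|/2\leq|L|\leq2|\kappa|$, we have $\|L\|_\infty\geq1/16$ and $\|L\|_2\leq\beta^{-1/2}$. For each inverse root $\mu$,
\begin{equation*}
|\partial_\omega^2\log(1-\bar\mu z)|\leq|z-\mu|^{-2}\leq P_\mu/(1-|\lambda|).
\end{equation*}
Summing gives $\|\partial^2_\omega L\|_\infty\leq4\beta/(1-|\lambda|)$. Compare $L$ with its average over a centered interval of half-length $t\leq\pi$. This yields
\begin{equation*}
\frac1{16}\leq\Big(\frac\pi t\Big)^{1/2}\|L\|_2+\frac{t^2}6\|\partial_\omega^2L\|_\infty
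\leq\Big(\frac\pi{t\beta}\Big)^{1/2}+\frac{t^2\beta}{1-|\lambda|}.
\end{equation*}
Take $\nu_0\geq1024$ and $t=1024\pi/\beta$. We obtain $1-|\lambda|\leq C_1/\nu$ with $C_1$ absolute. If also $\nu_0\geq2C_1$, then $|\lambda|\geq1/2$ and $|\lambda|^{-N}\leq e^{C_1}$.

If $\lambda$ is an inverse root of $\gamma$, we reset $\chi=\kappa=0$ and $\tilde\gamma=\gamma$. So in either case $\lambda$ is an inverse root of $\tilde\gamma$.

\emph{Step 2: transferring $v$ to the new denominator.}
We have $\kappa v\in\cK(\Theta B)=\cK(\Theta)\oplus\Theta\cK(B)$. Hence $y=[\bar\Theta\kappa v]_+$ lies in $\cK(B)$, and $\kappa v-\Theta y\in\cK(\Theta)$. The indices of $\bar\Theta v$ are negative, and those of $\kappa-\frac12z^{1-N}\chi$ are non-positive. The indices of $\bar\Theta z^{1-N}\chi$ are at most $-(d+N)$. Therefore
\begin{equation*}
y=\tfrac12[\bar\Theta z^{1-N}\chi v]_+=\tfrac12[\bar\Theta z^{1-N}\chi(v-v_0)]_+ .
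\end{equation*}
By (\ref{eq:embed}) and (\ref{eq:nik}), $\|y\|_2\leq\frac12\epsilon\beta^{-1/2}$ and $\|y\|_\infty\leq\epsilon/2$. Put $\eta_1=\Theta y/(1-\kappa)$. Then $\|\eta_1\|_2\leq\epsilon\nu^{-1/2}$ and $\|\eta_1\|_\infty\leq\epsilon$. Moreover,
\begin{equation*}
v+\eta_1=\frac{v-(\kappa v-\Theta y)}{1-\kappa}\in\frac{\cK(\Theta)}{1-\kappa}=\cK(z^dB_{\tilde\gamma}).
\end{equation*}

\emph{Step 3: projecting out the pole.}
Let $\mu\in\{\lambda,\bar\lambda\}$. The function $x_\mu=(1-\kappa)(1-|\mu|^2)^{1/2}/(1-\bar\mu z)$ belongs to $\cK(B)$. It satisfies $\|x_\mu\|_2\leq3/2$ and $P_\mu\leq4|x_\mu|^2$. So (\ref{eq:embed}) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:poisson}
\int|v-v_0|P_\mu\leq3\epsilon .
\end{equation}

Let $\Psi$ be a finite Blaschke product that is divisible by $z^d$ and vanishes at $\mu$. Let $\Psi_1$ be $\Psi$ with one zero at $\mu$ deleted. The orthogonal projection of $x\in\cK(\Psi)$ onto $\cK(\Psi_1)$ is $x-\langle x,e\rangle e$, where $e=(1-|\mu|^2)^{1/2}\Psi/(z-\mu)$. Put
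\begin{equation*}
h=(z/\mu)^N\,\frac{1-|\mu|^2}{1-\bar\mu z}.
\end{equation*}
Since $h(\mu)=1$, we have $e(h-1)\in\Psi\bH^2$. Also, the indices of $eh$ are at least $d+N$. Hence
\begin{equation*}
|\langle x,e\rangle|=|\langle x-v_0,eh\rangle|\leq|\mu|^{-N}(1-|\mu|^2)^{1/2}\int|x-v_0|P_\mu .
\end{equation*}
Now $\|e\|_2=1$ and $\|e\|_\infty=(1-|\mu|^2)^{1/2}/(1-|\mu|)$. So the projection changes $x$ by at most $C\int|x-v_0|P_\mu$ in the uniform norm, and by at most $C\nu^{-1/2}\int|x-v_0|P_\mu$ in $L_2$.

Apply this to $x=v+\eta_1$ with $\Psi=z^dB_{\tilde\gamma}$ and $\mu=\lambda$. If $\lambda$ is not real, apply it again to the result with $\mu=\bar\lambda$. Call the outcome $v+\eta$. By (\ref{eq:poisson}), $\int|x-v_0|P_\mu\leq C\epsilon$ at both stages, which proves (c).

Let $\gamma_1$ be $\tilde\gamma$ with these one or two inverse roots deleted. Then (a) holds. The final space is invariant under conjugation of coefficients, so $\eta$ has real coefficients. It vanishes at the origin because $\eta_1$ and $e$ do. Lastly, $(1-\kappa)(v+\eta)\in\cK(\Theta)$, so $(1-\kappa)\eta=(1-\kappa)(v+\eta)-v+\kappa v\in\cK(\Theta B)$.
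\hfill$\Box$

\vspace{1em}
We apply Lemma \ref{lem:remove} to a best fit with the following notation:
\begin{equation}\label{eq:setup}
\nu=\min(p,q),\quad d=|p-q|+1,\quad
(s,\gamma)=\begin{cases}(1,b),&p\geq q,\\(-1,a),&p<q,\end{cases}\quad v=w^s .
\end{equation}
As before, $B=B_\gamma$ and $\Theta=z^dB$. Then $v\in\cK(\Theta)$ and $\cK(\Theta B)=v\cK(I)$. Put $\xi=\eta/v$. By (b), $(1-\kappa)\xi$ lies in $\cK(I)$, and it vanishes at the origin. By (a), $(a/b)(1+\xi)^s$ is a competitor of order $(p-1,q-1)$, provided that $s=1$ or $\|\xi\|_\infty<1$. Under this proviso, (\ref{eq:normal}) and (\ref{eq:fit}) give
\begin{equation}\label{eq:loss}
\int r\xi=\int r\kappa\xi,\qquad
\frac{\sigma^2_{p-1,q-1}}{\sigma^2_{p,q}}\leq\int r|1+\xi|^{2s}.
\end{equation}
We pass from this to $\Delta_{p,q}$ through the elementary inequality
\begin{equation}\label{eq:twostep}
\Delta_{p,q}\leq\Big(\frac{\sigma^2_{p,q}}{\sigma^2_{p+1,q+1}}-1\Big)+\Big(\frac{\sigma^2_{p+1,q+1}}{\sigma^2_{p+2,q+2}}-1\Big).
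\end{equation}

\vspace{1em}
\noindent{\bf PROOF of Theorem \ref{thm:stab}}\hspace{0.3em}
(i) Let $d_+=1+\max(p-q,0)$ and $|\zeta|=1$. The function $x=wk_\zeta^I$ lies in $\cP_{p+q}/b^2\subset\cK(z^{d_+}B_b^2)$. By (\ref{eq:normal}), $m\|x\|_2^2\leq\int r|k_\zeta^I|^2=|I'(\zeta)|$. So (\ref{eq:eval}) gives
\begin{equation*}
|w(\zeta)|^2|I'(\zeta)|^2=|x(\zeta)|^2\leq\big(d_++2\beta_b(\zeta)\big)|I'(\zeta)|/m .
\end{equation*}
Thus, for all orders,
\begin{equation}\label{eq:basic}
\frac m{f_{p,q}}\leq\frac{d_++2\beta_b}{1+\beta_a+\beta_b}\leq\max(d_+,2).
\end{equation}
This proves (i).

(ii) Here all constants are absolute. By (\ref{eq:basic}) we may assume $p\geq q\geq\nu_0$, so that $s=1$ and $d=d_+$. By (\ref{eq:normal}), condition (\ref{eq:embed}) holds with $v_0=0$ and $\epsilon=m^{-1/2}$. Lemma \ref{lem:remove} and (\ref{eq:normal}) give
\begin{equation*}
\int r|\xi|^2=\int f|\eta|^2\leq\frac{CM}{mq},\qquad\int r|\kappa|^2=\|\kappa\|_2^2\leq\frac1q .
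\end{equation*}
By (\ref{eq:loss}) and the Cauchy--Schwarz inequality, $\sigma^2_{p-1,q-1}/\sigma^2_{p,q}\leq1+CM/(mq)$. Using this at orders $(p+1,q+1)$ and $(p+2,q+2)$ in (\ref{eq:twostep}), we get
\begin{equation}\label{eq:Dup}
\Delta_{p,q}\leq CM/(mq).
\end{equation}

For a lower bound, let $|\lambda|<1$, $x=z/(1-\bar\lambda z)$ and $R=\int rP_\lambda$. Note that $P_\lambda=1+2\re(\bar\lambda x)=(1-|\lambda|^2)|x|^2$. For complex $t$, the function $(a/b)(1-tx)$ is a competitor of order $(p+2,q+2)$, with denominator $b(1-\bar\lambda z)(1-\lambda z)$. Optimizing over $t$ gives
\begin{equation}\label{eq:Dlow}
\Delta_{p,q}\geq\frac{|\int rx|^2}{\int r|x|^2}\geq(1-|\lambda|)\frac{(R-1)^2}{4R}.
\end{equation}
Let $A=\|w\|_\infty^2=|w(\zeta)|^2$, and suppose that $mA\geq8$, since otherwise we are done. Then (\ref{eq:basic}) forces $\beta_b(\zeta)\leq d$, so $|\Theta'(\zeta)|\leq2d$. Take $\lambda=(1-1/(16d))\zeta$. By (\ref{eq:bern}), $|w(\lambda)|\geq A^{1/2}/2$. By subharmonicity, $R\geq m|w(\lambda)|^2\geq mA/4\geq2$. Now (\ref{eq:Dlow}) gives $\Delta_{p,q}\geq mA/(1024d)$. Comparing this with (\ref{eq:Dup}) proves (ii).

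(iii) The case $q=0$ is trivial. Let $p=q\geq1$, fix $|\zeta|=1$, and evaluate $\beta_a$ and $\beta_b$ at $\zeta$. Since $w\in\cK(zB_b)$, we have for $|\lambda|<1$
\begin{equation*}
\frac{w-w(\lambda)}{z-\lambda}=\Big[\frac w{z-\lambda}\Big]_+=\Big[w\,\overline{zk_\lambda^{B_b}}\Big]_+ .
\end{equation*}
Let $\lambda\to\zeta$. By (i), the function $x=(w-w(\zeta))/(z-\zeta)$ satisfies $\|x\|_2^2\leq2\beta_b/m$. Also $x/w\in\cK(B_a)\subset\cK(I)$. By (\ref{eq:beta}), (\ref{eq:eval}) and (\ref{eq:normal}),
\begin{equation*}
\frac{(\beta_a-\beta_b)^2}4\leq\Big|\frac{w'(\zeta)}{w(\zeta)}\Big|^2
\leq\beta_a\|x/w\|_2^2=\beta_a\int f|x|^2\leq\frac{2M}m\beta_a\beta_b .
\end{equation*}
Hence $\beta_a\leq(2+8M/m)\beta_b$. Since $\Lambda_2\geq(1+2\beta_b)/M$, identity (\ref{eq:VP}) yields
\begin{equation*}
f_{q,q}(\zeta)\leq M\,\frac{1+\beta_a+\beta_b}{1+2\beta_b}\leq M\Big(\frac32+\frac{4M}m\Big)\leq\frac{6M^2}m .
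\end{equation*}
\hfill$\Box$

\vspace{1em}
\noindent{\bf PROOF of Theorem \ref{thm:iff}}\hspace{0.3em}
(i) By (\ref{eq:fpq}),
\begin{equation}\label{eq:Hdiff}
H_{p,q}-H=w\big[\,\overline{(w-w_\infty)}\,G_+\big]_++(w-w_\infty)[\,\overline{w_\infty}\,G_+]_+ .
\end{equation}
Along the sequence, $w$ is uniformly bounded by Theorem \ref{thm:stab}, and $w\to w_\infty$ in measure by Lemma \ref{lem:normal}. Both terms tend to zero in $L_2$ by dominated convergence.

(ii) \emph{Step 1: a nearly flat density with a large predictor.}
The following is a short variant of the constructions in \citet{apt16} and \citet{den18}. Fix a small $\epsilon>0$ and $\rho\in(0,1)$. Let $A_1$ and $A_2$ be Taylor polynomials of $(1-\rho z)^{-\epsilon}$ and $(1-\rho z)^\epsilon$. If their degrees are large enough, then $A_1A_2$ and $A_1\bar A_2$ are both $1+O(\epsilon)$ on the circle, with absolute constants. Let $k$ exceed both degrees, and put
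\begin{equation*}
\Phi=\tfrac12(A_1+A_2)+\tfrac12z^k(\bar A_1-\bar A_2),\qquad S=\frac{A_1-A_2}{A_1+A_2}.
\end{equation*}
Then $\Phi\in\cP_{k-1}$, $\Phi(0)=1$ and $\Phi(1)=A_1(1)$. For fixed $\epsilon$, the last quantity can be made arbitrarily large by taking $\rho$ close to one. A direct calculation gives
\begin{equation*}
\Phi-Sz^k\bar\Phi=\frac{2D}{A_1+A_2},\qquad
D=A_1A_2+\tfrac12z^k(\bar A_1A_2-A_1\bar A_2).
\end{equation*}
The polynomial $D$ is $1+O(\epsilon)$ on the circle, and so on the disc. Hence $X=(A_1+A_2)/(2D)$ and $Z=SX=(A_1-A_2)/(2D)$ lie in $\bH^\infty$. Define the even continuous function
\begin{equation*}
W=(1-|S|^2)|X|^2=\re(A_1\bar A_2)/|D|^2=1+O(\epsilon).
\end{equation*}
Since $1/X=\Phi-Sz^k\bar\Phi$, we have $1/X+z^kS/\bar X=(1-|S|^2)\Phi$. Therefore
\begin{equation}\label{eq:WPhi}
W\Phi=\bar X+z^kZ .
\end{equation}

\emph{Step 2: a short moving average part has no effect.}
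Let $f_0=\sigma_0^2|a_0|^{-2}$ be a fixed autoregressive density, with $a_0\in\cS_\ell$. Pass to a subsequence of the orders along which $p/(q+1)\to\infty$, and put
\begin{equation*}
N=\lceil p/(k-\tfrac12)\rceil,\qquad f_N=f_0W(z^N),\qquad x=a_0\Phi(z^N).
\end{equation*}
Eventually $\deg x\leq p-q$. Let $(a,b)$ be any best fit of order $(p,q)$ for $f_N$, and let $\eta=a/b-x$. Then $\eta(0)=0$ and $\eta\in\cK(\Theta)$, where $\Theta=z^{p-q+1}B_b$. Since $x$ is a competitor,
\begin{equation*}
\int f_N|\eta|^2\leq2\Big|\int f_Nx\bar\eta\Big|.
\end{equation*}
Substitute (\ref{eq:WPhi}) into the right side. The term containing $\bar X$ integrates to zero. With $J=kN-(p-q+1)\geq N/2-1$, what remains is
\begin{equation*}
\int f_Nx\bar\eta=\sigma_0^2\big\langle z^JZ(z^N)\,\Theta\bar\eta,\ B_b/a_0\big\rangle .
\end{equation*}
Only the Fourier coefficients $t_j$ of $B_b/a_0$ with $j>J$ contribute. Since $\int|B_b'|=q$,
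\begin{equation*}
\sum_{j>J}|t_j|^2\leq\frac1J\sum_jj|t_j|^2\leq\frac1J\|B_b/a_0\|_\infty\|(B_b/a_0)'\|_1\leq\frac{C(q+1)}J .
\end{equation*}
It follows that $\|\eta\|_2^2\leq C(q+1)/N\to0$, where $C$ does not depend on $(p,q)$.

Given $A>0$, choose $\Phi$ so that $\Phi(1)\min_{|z|=1}|a_0|>A+1$. Then $|x|>A+1$ on a set whose measure is bounded below independently of $N$. So, far enough along the subsequence, every best fit for $f_N$ has $\|a/b\|_\infty>A$.

\emph{Step 3: a category argument.}
The positive, even, continuous functions form a Baire space under the uniform norm. Let $\mathcal E_A$ consist of those $f$ which, for every $j$, have a best fit of order $(p_j,q_j)$ with $\|a/b\|_\infty\leq A$.

This set is closed. Indeed, if $f_i\to f$, then best fits of a fixed order for $f_i$ form a minimizing sequence for $f$. By the proof of Lemma \ref{lem:normal}, a subsequence of the ratios $a/b$ converges almost everywhere to a best fit for $f$.

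Autoregressive densities are dense, by the Weierstrass and Fej\'er--Riesz theorems. Since $\epsilon$ was arbitrary, Step 2 shows that $\mathcal E_A$ has empty interior. Hence a residual set of $f$ lies outside $\bigcup_{A\in\mathbb N}\mathcal E_A$. For such $f$ and any choice of best fits, the norms
\begin{equation*}
\|T(f_{p_j,q_j})^{-1}\|=\|1/f_{p_j,q_j}\|_\infty\geq\|a/b\|^2_\infty/\|f\|_\infty
\end{equation*}
are unbounded. The uniform boundedness principle supplies $\{g_\ell\}$.
\hfill$\Box$

\vspace{1em}
\noindent{\bf PROOF of Theorem \ref{thm:unif}}\hspace{0.3em}
Let $\zeta=\zeta_q$ be any sequence on the circle. It suffices to show that $|w(\zeta)|^2-1/f(\zeta)\to0$. Passing to subsequences, we may assume that $\beta=\beta_b(\zeta)$ either tends to infinity or is bounded.

Suppose that $\beta\to\infty$. For $j=1,2$, let $k_j$ be the reproducing kernel of $\cK(zB_b^j)$ at $\zeta$, and let $F_j=|k_j|^2/(1+j\beta)$. Then $\int F_j=1$ and $F_j\leq4/(\beta|z-\zeta|^2)$. Testing with $x=k_j$, and applying the Cauchy--Schwarz inequality to $x(\zeta)=\langle x,k_j\rangle$, we get
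\begin{equation*}
\Big(\int fF_j\Big)^{-1}\leq\frac{\Lambda_j(\zeta)}{1+j\beta}\leq\int\frac{F_j}f .
\end{equation*}
By uniform continuity, both bounds are $1/f(\zeta)+o(1)$. Now (\ref{eq:VP}) gives the claim.

Suppose that $\beta$ is bounded. By Theorem \ref{thm:stab}(i) and (\ref{eq:bern}), $|w(\zeta)-w(\rho\zeta)|\leq C(1-\rho)$ with $C$ independent of $q$. For fixed $\rho<1$, Lemma \ref{lem:normal} gives $w(\rho\zeta)-w_\infty(\rho\zeta)\to0$. Finally, $\log|w_\infty|^2$ is the Poisson integral of the continuous function $-\log f$. So $|w_\infty(\rho\zeta)|^2-1/f(\zeta)\to0$ uniformly as $\rho\to1$. Letting $q\to\infty$ and then $\rho\to1$ proves the claim.

The last assertion of the theorem follows from
\begin{equation}\label{eq:resolvent}
\|T(f_{p,q})^{-1}-T(f)^{-1}\|\leq m^{-1}\|1/f_{p,q}\|_\infty\|f_{p,q}-f\|_\infty .
\end{equation}
\hfill$\Box$

\vspace{1em}
To prove Theorem \ref{thm:approx} we need a quantitative form of the known fact that co-analytic Toeplitz operators preserve smoothness (see \citet{shi88}). Put $\alpha=\min(K,1)/2$, and let $|\cdot|_\alpha$ be the H\"older seminorm of order $\alpha$ on the circle.

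\begin{lemma}\label{lem:smooth}
Let the function $g$ have the approximation property in Assumption \ref{assum}(ii). Let $h\in z^d\bH^\infty$ with $d\geq1$, and let $Y=[g\bar h]_+$. Then $\|Y\|_2\leq C\|h\|_\infty d^{-K}$ and $|Y|_\alpha\leq C\|h\|_\infty$. Further, for every integer $J\geq1$,
\begin{equation}\label{eq:smooth}
\|Y\|_\infty\leq12\max_{|\lambda|=1-1/(2J)}|Y(\lambda)|+C\|h\|_\infty(d+J)^{-K}\log(2+d/J).
\end{equation}
The constant $C$ depends only on $g$ and $K$.
\end{lemma}

\noindent PROOF.
We may subtract from $g$ any trigonometric polynomial of degree less than $d$ without changing $Y$. This gives the $L_2$ bound.

Let $\cV_J$ be the de la Vall\'ee Poussin operator, whose multiplier is one on $[-J,J]$ and decreases linearly to zero at $\pm2J$. Its uniform norm is at most three. On the non-negative integers, the multiplier of $\cV_{2J}-\cV_J$ is a Fej\'er triangle of half-width $J$ centered at $2J$, plus half of one centered at $3J$. So $(\cV_{2J}-\cV_J)Y$ is the convolution of $g\bar h$ with a kernel of $L_1$ norm at most $3/2$ and indices in $[J,4J]$. Here we may subtract from $g$ any trigonometric polynomial of degree less than $d+J$. Hence
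\begin{equation}\label{eq:block}
\|(\cV_{2J}-\cV_J)Y\|_\infty\leq C\|h\|_\infty(d+J)^{-K}.
\end{equation}
Summing over $J,2J,4J,\ldots$ bounds $\|Y-\cV_JY\|_\infty$ by the last term of (\ref{eq:smooth}). Let $\rho=1-1/(2J)$. Since $\cV_JY\in\cP_{2J}$ and $\rho^{-2J}\leq4$,
\begin{equation*}
\|\cV_JY\|_\infty\leq4\max_{|\lambda|=\rho}|\cV_JY(\lambda)|\leq12\max_{|\lambda|=\rho}|Y(\lambda)| .
\end{equation*}
This proves (\ref{eq:smooth}). By Bernstein's inequality, the block in (\ref{eq:block}) has $\alpha$-seminorm at most $C\|h\|_\infty J^{\alpha-K}$. Summing over $J=1,2,4,\ldots$, and using the $L_2$ bound for $\cV_1Y$, gives the bound on $|Y|_\alpha$.
\hfill$\Box$

\vspace{1em}
Since $|Y(\lambda)|\leq(1-|\lambda|)^{-1/2}\|Y\|_2$, the case $d=1$ of (\ref{eq:smooth}) implies
\begin{equation}\label{eq:interp}
\|Y\|_\infty\leq CJ^{1/2}\|Y\|_2+CJ^{-K}\|h\|_\infty\qquad\text{for all }J\geq1 .
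\end{equation}

\vspace{1em}
\noindent{\bf PROOF of Theorem \ref{thm:approx}}\hspace{0.3em}
Constants now depend only on $f$ and $K$. We use the notation (\ref{eq:setup}) and put $n=p+q+1=d+2\nu$. Limits are as $n\to\infty$, uniformly over orders and best fits. The H\"older--Zygmund classes are preserved by composition with smooth functions and by harmonic conjugation. So $1/f$ and $w_\infty$ also have the approximation property in Assumption \ref{assum}(ii).

With $u$ as in Lemma \ref{lem:normal}, put $U=Bu$, $I_0=I/B$ and $E=\|U\|_\infty$. In both cases of (\ref{eq:setup}), definition (\ref{eq:beta}) gives the first of the identities
\begin{equation}\label{eq:I0}
I_0=\Theta\bar v/v,\qquad r=1+2\re(I_0U),\qquad U=[\bar I_0r]_+ .
\end{equation}
The other two follow from Lemma \ref{lem:normal}. In particular, $\|r-1\|_\infty\leq2E$.

\emph{Step 1: $E\to0$, and a representation of $U$.}
Let $p<q$. Then $I_0|w|^2=\Theta w^2$, so
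\begin{equation}\label{eq:UMA}
U=[f\,\overline{\Theta w^2}\,]_+ ,\qquad\|\Theta w^2\|_\infty\leq2/m .
\end{equation}
Since $w$ is bounded, Lemma \ref{lem:normal} gives $\|U\|_2\leq\|r-1\|_2\to0$. By (\ref{eq:interp}), $E\to0$.

Let $p\geq q$. Put $x=(1+I_0U)/w$ and $y=U/w$, which lie in $\bH^2$. Dividing $r$ by $\bar w$ gives
\begin{equation}\label{eq:fw}
fw=\bar x+\Theta y .
\end{equation}
Hence $y=[f\,\overline{\Theta\bar w}\,]_+$, where $\Theta\bar w\in z\bH^\infty$. Since $fw_\infty=1/\overline{w_\infty}$, we also have $y=[\bar\Theta f(w-w_\infty)]_+$, so $\|y\|_2\to0$. By (\ref{eq:interp}),
\begin{equation*}
m\|w\|_\infty^2\leq\|r\|_\infty\leq1+2\|w\|_\infty\|y\|_\infty
\leq1+CJ^{1/2}\|w\|_\infty+CJ^{-K}\|w\|_\infty^2 .
\end{equation*}
A large fixed $J$ shows that $\|w\|_\infty\leq C$. Then (\ref{eq:interp}) gives $\|y\|_\infty\to0$, so again $E\to0$. Next, multiply (\ref{eq:fw}) by $\bar\Theta w_\infty$. The left side becomes $\bar\Theta w/\overline{w_\infty}$, whose indices are negative. Therefore
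\begin{equation}\label{eq:UAR}
U=-(w/w_\infty)\,[\,w_\infty\overline{\Theta x}\,]_+ .
\end{equation}

From now on $n$ is so large that $E\leq1/4$. Then $1/2\leq r\leq3/2$, so $w$ and $1/w$ are uniformly bounded. In both cases, (\ref{eq:UMA}) and (\ref{eq:UAR}) take the form
\begin{equation}\label{eq:rep}
U=\Gamma Y,\qquad Y=[g\bar h]_+,\qquad h\in z^d\bH^\infty,\quad\|h\|_\infty\leq C,
\end{equation}
where $(\Gamma,g)$ is $(1,f)$ or $(-w/w_\infty,w_\infty)$.

\emph{Step 2: the gain from adding poles.}
We use the inequality
\begin{equation}\label{eq:taylor}
|1+\xi|^{2s}\leq1+2s\,\re\xi+C|\xi|^2,\qquad|\xi|\leq1/2 .
\end{equation}
For $|\lambda|<1$ and $0<\theta\leq1$, take
\begin{equation*}
\xi=I_0\Big(\frac t{1-\bar\lambda z}+\frac{\bar t}{1-\lambda z}\Big),\qquad
t=-s\theta(1-|\lambda|)U(\lambda).
\end{equation*}
This function has real coefficients and vanishes at the origin. It satisfies $\|\xi\|_\infty\leq1/2$ and $\|\xi\|_2^2\leq4\theta^2(1-|\lambda|)|U(\lambda)|^2$. Since $vI_0=\Theta\bar v\in z\cK(\Theta)$, the function $(a/b)(1+\xi)^s$ is a competitor of order $(p+2,q+2)$. By (\ref{eq:I0}), $\int r\xi=2\re(t\,\overline{U(\lambda)})$. So (\ref{eq:taylor}) gives
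\begin{equation*}
\Delta_{p,q}\geq(4\theta-C\theta^2)(1-|\lambda|)|U(\lambda)|^2 .
\end{equation*}
Fixing a small $\theta$, we obtain
\begin{equation}\label{eq:gain}
(1-|\lambda|)|Y(\lambda)|^2\leq C\Delta_{p,q},\qquad|\lambda|<1 .
\end{equation}

\emph{Step 3: the cost of removing poles.}
Let $\nu\geq\nu_0$ and $N=\lfloor\nu/16\rfloor$, so that $d+N\geq n/32$. Choose a trigonometric polynomial $\tau$ of degree less than $d+N$ with $\|f^{-s}-\tau\|_\infty\leq Cn^{-K}$. The indices of $v_0=\tau/\bar v$ are less than $d+N$. Since $v=(r/f)^s/\bar v$, we have $\|v-v_0\|_\infty\leq\epsilon$, where $\epsilon=C(E+n^{-K})$.

Apply Lemma \ref{lem:remove}, and now let $\xi=\eta/v$. For large $n$ we have $\|\xi\|_\infty\leq1/2$. Since $\int\kappa\xi=0$, the first part of (\ref{eq:loss}) gives
\begin{equation*}
\Big|\int r\xi\Big|=\Big|\int(r-1)\kappa\xi\Big|\leq2E\|\kappa\|_2\|\xi\|_2\leq C\epsilon^2/\nu .
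\end{equation*}
The second part of (\ref{eq:loss}), together with (\ref{eq:taylor}), then yields
\begin{equation}\label{eq:cost}
\sigma^2_{p-1,q-1}/\sigma^2_{p,q}-1\leq C(E+n^{-K})^2/\nu .
\end{equation}

\emph{Step 4: the exchange.}
Fix $p-q$. Let $E_\nu$ be the supremum of $E$ over the best fits with $\min(p,q)=\nu$, and let $E^*_\nu=\sup_{\nu'\geq\nu}E_{\nu'}\leq1/4$. For $\nu\geq\nu_0$, (\ref{eq:twostep}) and (\ref{eq:cost}) give $\Delta_{p,q}\leq C(E_\nu^*+n^{-K})^2/\nu$. Combining this with (\ref{eq:rep}), (\ref{eq:smooth}) and (\ref{eq:gain}), we find that for all $J\geq1$,
\begin{equation*}
E_\nu\leq C_2(J/\nu)^{1/2}(E_\nu^*+n^{-K})+C(d+J)^{-K}\log(2+d/J).
\end{equation*}
Let $\nu_1=\max(\nu_0,4C_2^2)$. For $\nu\geq\nu_1$, the choice $J=\lfloor\nu/\nu_1\rfloor$ gives
\begin{equation*}
E_\nu\leq\tfrac12E_\nu^*+C\delta_{p,q}.
\end{equation*}
For fixed $p-q$, both $E^*_\nu$ and $\delta_{p,q}$ are non-increasing in $\nu$. Taking the supremum over $\nu'\geq\nu$ shows that $E_\nu^*\leq\frac12E^*_\nu+C\delta_{p,q}$, so $E^*_\nu\leq2C\delta_{p,q}$.

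For $\nu<\nu_1$, use (\ref{eq:smooth}) with $J=1$, together with the $L_2$ bound of Lemma \ref{lem:smooth}. This gives $E\leq Cd^{-K}\log(2+d)\leq C\delta_{p,q}$.

Thus $E\leq C\delta_{p,q}$ in all cases. Since $f-f_{p,q}=f_{p,q}(r-1)$, this bounds the first term of (\ref{eq:baxter}). The $L_2$ bound in (\ref{eq:Hbound}) follows from (\ref{eq:resolvent}).

\emph{Step 5: the spectral factor.}
We first bound $|r|_\alpha$. Write $Y=BY_1$ with $Y_1=u/\Gamma\in\bH^\infty$. Then $Y_1=[\bar BY]_+=[g\,\overline{Bh}\,]_+$, so Lemma \ref{lem:smooth} gives $|Y|_\alpha+|Y_1|_\alpha\leq C$. For $z$ and $z'$ on the circle, the equality $|Y|=|Y_1|$ implies
\begin{equation*}
|Y(z')|\,|B(z)-B(z')|\leq|Y(z)-Y(z')|+|Y_1(z)-Y_1(z')| .
\end{equation*}
Hence $|BY|_\alpha\leq C$. Since $I_0U=z^d(\bar v/v)\Gamma\cdot BY$, we obtain
\begin{equation*}
|r|_\alpha\leq C+CE(d+|w|_\alpha).
\end{equation*}
The right side is finite because $w$ is rational. The function $w$ is outer with $|w|^2=r/f$, so Privalov's theorem on conjugate functions (\citet{zyg02}, Chapter III) gives $|w|_\alpha\leq C(1+|r|_\alpha)$. As $E\to0$, it follows that $|r|_\alpha\leq Cn$ for large $n$.

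Put $\varrho=\log r-(r-1)$. Then $\|\varrho\|_\infty\leq CE^2$, $|\varrho|_\alpha\leq Cn$, and
\begin{equation*}
\log(w/w_\infty)=[\log r]_+-\tfrac12\int\log r=I_0U+[\varrho]_+-\tfrac12\int\varrho .
\end{equation*}
Splitting the conjugate function integral at distance $1/J$ gives
\begin{equation*}
\|[\varrho]_+\|_\infty\leq C\big(\|\varrho\|_\infty\log J+|\varrho|_\alpha J^{-\alpha}\big),\qquad J\geq2 .
\end{equation*}
With $J=n^{(K+1)/\alpha}$, we conclude that
\begin{equation*}
\|w-w_\infty\|_\infty\leq C(E+E^2\log n+n^{-K})\leq C\delta_{p,q}.
\end{equation*}
Since $a/b=w/w(0)$ and $\phi=w_\infty/w_\infty(0)$, this completes the proof of (\ref{eq:baxter}).

Finally, for $x\in\bH^\infty$, the function $[\bar xz^\ell]_+$ has the same modulus as the $\ell$th partial Fourier sum of $x$. Hence $\|[\bar xG_+]_+\|_\infty\leq C\|x\|_\infty\sum_\ell|g_\ell|\log(\ell+2)$. Applying this to both terms of (\ref{eq:Hdiff}) gives the uniform bound in (\ref{eq:Hbound}).
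\hfill$\Box$

\begin{thebibliography}{99}

\bibitem[Ambroladze(1991)]{amb91}
Ambroladze, M. U. (1991). On the possible rate of growth of polynomials that are orthogonal with a continuous positive weight. \emph{Mat. Sb.} 182.

\bibitem[Aptekarev et~al.(2016)]{apt16}
Aptekarev, A., Denisov, S. and Tulyakov, D. (2016). On a problem by Steklov. \emph{J. Amer. Math. Soc.} 29, 1117--1165.

\bibitem[{\AA}str\"om and S\"oderstr\"om(1974)]{ast74}
{\AA}str\"om, K. J. and S\"oderstr\"om, T. (1974). Uniqueness of the maximum likelihood estimates of the parameters of an ARMA model. \emph{IEEE Trans. Automat. Control} 19, 769--773.

\bibitem[Baratchart et~al.(2011)]{bar11}
Baratchart, L., Kupin, S., Lunot, V. and Olivi, M. (2011). Multipoint Schur algorithm and orthogonal rational functions: convergence properties. \emph{J. Anal. Math.} 114. arXiv:0812.2050.

\bibitem[Baratchart et~al.(2001)]{bar01}
Baratchart, L., Stahl, H. and Wielonsky, F. (2001). Asymptotic error estimates for $L^2$ best rational approximants to Markov functions. \emph{J. Approx. Theory} 108, 53--96.

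\bibitem[Baxter(1962)]{bax62}
Baxter, G. (1962). An asymptotic result for the finite predictor. \emph{Math. Scand.} 10, 137--144.

\bibitem[Borwein and Erd\'elyi(1996)]{bor96}
Borwein, P. and Erd\'elyi, T. (1996). Sharp extensions of Bernstein's inequality to rational spaces. \emph{Mathematika} 43, 413--423.

\bibitem[Bultheel et~al.(1999)]{bul99}
Bultheel, A., Gonz\'alez-Vera, P., Hendriksen, E. and Nj{\aa}stad, O. (1999). \emph{Orthogonal Rational Functions}. Cambridge University Press.

\bibitem[Dahlhaus and P\"otscher(1989)]{dah89}
Dahlhaus, R. and P\"otscher, B. M. (1989). Convergence results for maximum likelihood type estimators in multivariable ARMA models II. \emph{J. Multivariate Anal.} 30, 241--244.

\bibitem[Denisov(2018)]{den18}
Denisov, S. (2018). The growth of polynomials orthogonal on the unit circle with respect to a weight $w$ that satisfies $w,w^{-1}\in L^\infty(\mathbb T)$. \emph{Sb. Math.} 209, 985--1018.

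\bibitem[Garcia et~al.(2016)]{gar16}
Garcia, S. R., Mashreghi, J. and Ross, W. T. (2016). \emph{Introduction to Model Spaces and their Operators}. Cambridge University Press.

\bibitem[Inoue and Kasahara(2006)]{ino06}
Inoue, A. and Kasahara, Y. (2006). Explicit representation of finite predictor coefficients and its applications. \emph{Ann. Statist.} 34, 973--993.

\bibitem[Inoue et~al.(2018)]{ino18}
Inoue, A., Kasahara, Y. and Pourahmadi, M. (2018). Baxter's inequality for finite predictor coefficients of multivariate long-memory stationary processes. \emph{Bernoulli} 24, 1202--1232.

\bibitem[Inoue and Yang(2023)]{ino23}
Inoue, A. and Yang, J. (2023). Local approximations of inverse block Toeplitz matrices and Baxter-type theorems for long-memory processes. arXiv:2304.00470.

\bibitem[Leblond et~al.(2002)]{leb02}
Leblond, J., Saff, E. B. and Wielonsky, F. (2002). Weighted $H^2$ rational approximation and consistency. \emph{Numer. Math.} 90, 521--553.

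\bibitem[Meier and Luenberger(1967)]{mei67}
Meier, L. and Luenberger, D. G. (1967). Approximation of linear constant systems. \emph{IEEE Trans. Automat. Control} 12, 585--588.

\bibitem[Rakhmanov(1979)]{rak79}
Rakhmanov, E. A. (1979). On Steklov's conjecture in the theory of orthogonal polynomials. \emph{Mat. Sb.} 108, 581--608.

\bibitem[Rusak(1979)]{rus79}
Rusak, V. N. (1979). \emph{Rational Functions as Approximation Apparatus} (in Russian). Belarusian State University, Minsk.

\bibitem[Shirokov(1988)]{shi88}
Shirokov, N. A. (1988). \emph{Analytic Functions Smooth up to the Boundary}. Lecture Notes in Mathematics 1312. Springer.

\bibitem[Subba Rao and Yang(2023)]{sub23}
Subba Rao, S. and Yang, J. (2023). A prediction perspective on the Wiener-Hopf equations for time series. \emph{J. Time Series Anal.} 44. arXiv:2107.04994.

\bibitem[Wiener(1949)]{wie49}
Wiener, N. (1949). \emph{Extrapolation, Interpolation, and Smoothing of Stationary Time Series}. Wiley.

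\bibitem[Yang(2023)]{yan23}
Yang, J. (2023). On the asymptotic behavior of a finite section of the optimal causal filter. arXiv:2302.02613.

\bibitem[Zygmund(2002)]{zyg02}
Zygmund, A. (2002). \emph{Trigonometric Series}, 3rd edition. Cambridge University Press.

\end{thebibliography}

\end{document}
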